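\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand\cst[1]{\mathsf{#1}}
\newcommand\unif{\mathrel{\overset{?}{=}}}
\newcommand\seq[1]{\overline{#1}}
\newcommand\sem[1]{\llbracket #1\rrbracket}
\newcommand\op[1]{\operatorname{#1}}
\newcommand\ite[3]{\textbf{if }#1\textbf{ then }#2\textbf{ else }#3}

\title{A Complete Occurs Check for Higher-Order Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give an exact occurs check for the simply typed $\lambda$-calculus modulo
$\alpha\beta\eta$. It applies at every order to \emph{fixpoint problems}: systems
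$F_1\unif t_1,\dots,F_m\unif t_m$ with distinct variables $F_i$ and arbitrary terms $t_i$.
Such a problem is unifiable if and only if one explicit substitution unifies it. This
substitution iterates the right-hand sides a number of times that depends only on the
types of the $F_i$. Every unifiable fixpoint problem has a most general preunifier. For
variables of order at most $k$, where $k\ge3$, unifiability is
$(k-2)$-EXPTIME-complete. For variables of order at most two, we also compute a finite
complete set of unifiers, which need not exist at order three. If the variable on the
left may be applied to repeated bound variables, unifiability is undecidable at order four.
\end{abstract}

\section{Introduction}

Sooner or later, every unification procedure must unify a variable with a term. In
Robinson's first-order algorithm~\cite{robinson}, the occurs check settles this step: a
constraint $X\unif t$ with $t\neq X$ has a unifier exactly when $X$ does not occur in~$t$.

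In higher-order logic this test is wrong, because $\beta$-reduction can erase or collapse
parts of a term. Let $F$ have the type $(\iota\to\iota)\to\iota$, and consider
\[
  F \unif \lambda g.\, g\,(F\,(\lambda y.\,y))
  \qquad\text{and}\qquad
  F \unif \lambda g.\, g\,(F\,(\lambda y.\,g\,(g\,y))).
\]
In both constraints, $F$ occurs directly below the bound variable $g$. The first is solved
by $\{F\mapsto\lambda g.\,g\,\cst a\}$. The second has no unifier, and Huet's
preunification procedure~\cite{huet} runs forever on it.

Since Huet's work, such constraints have been handled by sufficient conditions that inspect
the path leading to the occurrence~\cite{huet,reed,abel}. Vukmirovi\'c, Bentkamp, and
Nummelin (VBN)~\cite{vbn} built conditions of this kind into their procedure for full
higher-order unification, as the \emph{fixpoint oracle}. That oracle gives no answer on
either constraint above, and VBN name better termination as a goal for future work. Because
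unification is undecidable already at order two~\cite{goldfarb}, and $t$ is an arbitrary
term, one might expect that no exact test exists.

We give an exact test (Section~\ref{sec:check}). It covers all systems $F_i\unif t_i$ with
distinct variables on the left. There is no restriction on orders, on the number of base
types, on linearity, or on the way variables are nested and shared on the right.

First, such a system is unifiable if and only if a single candidate substitution unifies it
(Section~\ref{sec:completeness}). The candidate is obtained by unfolding the system $N$
times and replacing the remaining variables by constant functions, where $N$ depends only on
the types of the $F_i$. It also yields a most general preunifier. The proof reads the system
as a recursive program, which links it to Statman's work on the
$\lambda Y$-calculus~\cite{statman}. As a by-product, the simply typed $\lambda$-calculus
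has combinators that compute a fixed point of every term that has one.

Second, we determine the cost of an exact occurs check (Section~\ref{sec:complexity}). For
each $k\ge3$, it is $(k-2)$-EXPTIME-complete for variables of order at most $k$, even for
one constraint with one variable. Hence every polynomial-time criterion is incomplete
already at order three.

Third, if all free variables have order at most two, we compute a finite complete set of
unifiers (Section~\ref{sec:finitary}). Unlike VBN's solid fragment, this fragment allows
the two sides to share variables.

Last, we show that the fragment lies close to undecidability
(Section~\ref{sec:undecidable}). The variable on the left may be applied to distinct bound
variables. If the bound variables may be repeated, one constraint with one fourth-order
variable is undecidable.

\section{Background}

We work in the simply typed $\lambda$-calculus with any number of base types, and mostly
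follow the notation of~\cite{vbn}. Every type has the form
$\alpha_1\to\cdots\to\alpha_n\to\iota$, where $\iota$ is a base type. Its \emph{order} is
$1$ if $n=0$, and one more than the largest order of the $\alpha_i$ otherwise. We
distinguish free variables $F,G,H,X$, bound variables $x,y,z,g$, and constants
$\cst a,\cst f$. A bound variable without an enclosing binder is \emph{loose}. A term
without free variables is \emph{ground}. Bars denote tuples.

Equality of terms means $\alpha\beta\eta$-equivalence. Syntactic notions refer to the
$\eta$-long $\beta$-normal form $\lambda\seq x.\,a\,u_1\ldots u_n$, whose \emph{head} is
$a$. The term is \emph{flex} if $a$ is a free variable and \emph{rigid} otherwise. Its
\emph{base subterms} are $a\,u_1\ldots u_n$ and the base subterms of the $u_i$. Its
\emph{nodes} are the occurrences of their heads. Algorithms receive terms in this normal
form, with all types written out.

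Substitutions replace free variables by terms without loose bound variables, and
$(\varrho\sigma)t=\varrho(\sigma t)$. A \emph{problem} $E$ is a finite set of constraints
$s\unif t$ between terms of the same type. Its order is the largest order of its free
variables; constants and bound variables may have any order. A \emph{unifier} makes the two
sides of every constraint equal. As usual, it may introduce free variables of any type. A
\emph{preunifier} is a substitution after which decomposition of rigid pairs with equal
heads leaves only flex-flex pairs. A substitution $\varrho$ is an \emph{instance} of
$\sigma$ if there is a $\theta$ with $\varrho X=\theta\sigma X$ for all $X$ except the
fresh auxiliary variables of $\sigma$. A set of unifiers is a \emph{complete set of
unifiers} (CSU) if every unifier is an instance of one of them. A \emph{most general
unifier} (MGU) forms a CSU by itself.

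For each base type $\iota$ we reserve a constant $\Omega_\iota$ that does not occur in
problems. For $\alpha=\seq\alpha\to\iota$, let
$\Omega_\alpha=\lambda\seq x.\,\Omega_\iota$. We usually omit the subscript. Extra
constants do not affect unifiability, since they can be replaced by fresh variables in a
unifier. Let $\omega$ be the substitution that maps every free variable to $\Omega$. It
replaces the outermost flex base subterms of a term by $\Omega$ and leaves the rest
unchanged. Therefore, for a substitution $\sigma$ that does not contain $\Omega$,
\begin{equation}\label{eq:pre}
  \sigma\text{ is a preunifier of }E \iff \omega\sigma\text{ is a unifier of }E .
\end{equation}
We consider only preunifiers that do not contain $\Omega$.

\section{The Occurs Check}\label{sec:check}

\begin{defi}
A \emph{fixpoint problem} is a problem $E=\{F_1\unif t_1,\dots,F_m\unif t_m\}$ in which the
$F_i$ are distinct free variables. We call the $F_i$ \emph{defined} and the other free
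variables \emph{undefined}.
\end{defi}

Fix such a problem, let $\alpha_i$ be the type of $F_i$, and let
$\tau=\{\seq F\mapsto\seq t\}$. The $n$th \emph{unfolding} and the $n$th
\emph{approximation} of $E$ are the tuples
\[
  U^n=\tau^n\seq F \qquad\text{and}\qquad A^n=\omega\tau^n\seq F .
\]
Since $\omega\tau^n\seq t=A^{n+1}$, the substitution $\omega\tau^n$ unifies $E$ if and only
if $A^n=A^{n+1}$. Define
\[
  N(\iota)=3,\qquad N(\alpha\to\beta)=N(\beta)^{N(\alpha)},\qquad
  N=N(\alpha_1)\cdots N(\alpha_m).
\]
The occurs check applies the first of the following rules whose condition holds.

\begin{description}
\item[\normalfont\textsf{Fail}]
If $A^N\neq A^{N+1}$, report that $E$ has no unifier.
\item[\normalfont\textsf{Succeed}]
If $U^N=U^{N+1}$, return $\{\seq F\mapsto\{\seq F\mapsto\seq H\}U^N\}$ as an MGU, where
$\seq H$ is fresh.
\item[\normalfont\textsf{Preunify}]
Otherwise, return the following substitution $\sigma_E$ as a preunifier. It maps $F_i$ to
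$A^N_i$, with each occurrence of $\Omega$ replaced by $H\,\seq z$. Here $H$ is a fresh
variable for that occurrence, and $\seq z$ lists all bound variables in scope.
\end{description}

The first two rules can serve as an oracle for the transitions \textsf{OracleFail} and
\textsf{OracleSucc} of VBN's procedure. Once two consecutive approximations agree, all
later ones agree, and likewise for unfoldings. So the iteration can often stop early.
Remark~\ref{rem:model} explains how to test \textsf{Fail} without normalizing any term.

\subsection*{Comparison with Path Criteria}

VBN's fixpoint oracle succeeds on $F\unif t$ if $F$ does not occur in $t$. It fails if
$F\,\seq u$ is reached by a nonempty path of rigid heads, provided that $\seq u$ is empty or
$t$ is not a $\lambda$-abstraction. Dynamic pattern unification also fails when the path
consists of constants~\cite{reed,abel}. These criteria do not follow what the arguments
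$\seq u$ do to the bound variables on the path. The approximations record exactly that.

\subsection*{Examples}

\begin{exa}
The constraint $F\unif\lambda g.\,\cst f\,(g\,(F\,(\lambda y.\,\cst a)))$ is a known example
of a harmless rigid occurrence~\cite{reed,abel}. We have
$U^2=U^3=\lambda g.\,\cst f\,(g\,(\cst f\,\cst a))$, so \textsf{Succeed} binds $F$ to this
term.
\end{exa}

\begin{exa}
For the first constraint of the introduction, $U^1=U^2$. The MGU is
$\{F\mapsto\lambda g.\,g\,(H\,(\lambda y.\,y))\}$.
\end{exa}

\begin{exa}
For the second constraint of the introduction,
$A^n=\lambda g.\,g^{2^n-1}\,\Omega$, so \textsf{Fail} applies. The procedures of Huet and
VBN can only project. This turns $F\unif\lambda g.\,g^j\,(F\,(\lambda y.\,g\,(g\,y)))$ into
a renaming of the same constraint with $j+1$ in place of $j$, so they never terminate.
\end{exa}

\subsection*{Patterns on the Left}

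In practice, constraints arise under binders, and the variable on the left may have access
to only some of them. This case reduces to fixpoint problems.

\begin{lem}\label{lem:pattern}
Consider problems whose constraints have the form
$\lambda\seq x.\,F\,\seq y\unif\lambda\seq x.\,t$, where $\seq y$ lists distinct variables
from $\seq x$ and different constraints have different heads $F$. Each such problem can be
translated in polynomial time into a fixpoint problem of the same order that has the same
unifiers, apart from the values of fresh variables.
\end{lem}

\begin{proof}
Let $\seq z$ be the variables of $\seq x$ that are not in $\seq y$. Let $X$ be a fresh
variable of base type, and let $t'$ result from $t$ by replacing each $z_j$ by
$\lambda\seq w.\,\cst g_j\,X$ for a fresh constant $\cst g_j$. Replace the constraint by
$F\unif\lambda\seq y.\,t'$ and $X\unif\cst f\,(\lambda\seq y.\,t')$, where $\cst f$ is fresh.

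If $\varrho$ unifies the old constraint, no $z_j$ occurs in $\varrho t$. Extending
$\varrho$ by $X\mapsto\cst f\,(\lambda\seq y.\,\varrho t)$ then unifies the new ones.
Conversely, let $\varrho$ unify the new constraints. An outermost occurrence of some $z_j$
in $\varrho t$ would make $\varrho X$ a proper subterm of itself. So there is none, and
$\varrho F=\lambda\seq y.\,\varrho t'=\lambda\seq y.\,\varrho t$.
\end{proof}

\section{Proof of Completeness}\label{sec:completeness}

The check rejects all nonunifiable fixpoint problems, and only those:

\begin{thm}\label{thm:main}
Let $E$ be a fixpoint problem of any order.
\begin{enumerate}
\item $E$ is unifiable if and only if $\omega\tau^N$ unifies it. In particular,
unifiability is decidable.
\item If $E$ is unifiable, then $\sigma_E$ is a preunifier, and every unifier and every
preunifier of $E$ is an instance of it.
\item If $U^n=U^{n+1}$, then $\{\seq F\mapsto\{\seq F\mapsto\seq H\}U^n\}$ is an MGU. This
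condition holds for $n=N$ whenever some unfolding contains no defined variable.
\end{enumerate}
\end{thm}

The proof has two steps. We first show that the approximations form an increasing chain
below every unifier, so that $E$ is unifiable exactly when the chain stops growing. We then
bound the time at which it stops. For this we represent two consecutive approximations by a
single term with markers, and show that a three-element model detects whether they differ.

\begin{defi}
Write $u\sqsubseteq v$ if $u$ results from $v$ by replacing some base subterms by $\Omega$.
Tuples are compared componentwise.
\end{defi}

This is a partial order. If $u\sqsubseteq v$ and $u\ne v$, then $u$ has fewer nodes other
than $\Omega$ than $v$ has.

For each base type $\iota$, take a fresh constant $\cst{mk}:\iota\to\iota$, the
\emph{marker}. For a term $w$, let $w^-$ and $w^+$ result from replacing the markers by
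$\lambda x.\,\Omega$ and by $\lambda x.\,x$, respectively. Both operations respect
$\alpha\beta\eta$-equivalence. On a normal form, the first cuts the term at its outermost
markers, and the second deletes the markers. No further reduction takes place, because the
argument of a marker has base type. Hence, for terms $u,v$ without markers,
\begin{equation}\label{eq:mark}
  u\sqsubseteq v \iff u=w^-\text{ and }v=w^+\text{ for some term }w .
\end{equation}

\begin{lem}\label{lem:mono}
Let $t$, $\seq u$, and $\seq v$ contain no markers. If $\seq u\sqsubseteq\seq v$, then
$\{\seq X\mapsto\seq u\}t\sqsubseteq\{\seq X\mapsto\seq v\}t$.
\end{lem}

\begin{proof}
Choose $\seq w$ by~\eqref{eq:mark}, and let $w=\{\seq X\mapsto\seq w\}t$. The two terms in
the conclusion are $w^-$ and $w^+$.
\end{proof}

\begin{lem}\label{lem:chain}
We have $A^n\sqsubseteq A^{n+1}$, and $A^n\sqsubseteq\varrho\seq F$ for every unifier
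$\varrho$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $E$ is unifiable;
\item[(b)] the number of nodes of $A^n$ other than $\Omega$ is bounded;
\item[(c)] $A^n=A^{n+1}$ for some $n$.
\end{enumerate}
\end{lem}

\begin{proof}
The tuple $A^0=\seq\Omega$ is least. The tuple $A^{n+1}$ results from $\seq t$ by
substituting $A^n$ for $\seq F$ and $\Omega$ for the undefined variables. So
$A^n\sqsubseteq A^{n+1}$ follows from Lemma~\ref{lem:mono} by induction. Since
$\Omega\sqsubseteq\varrho X$ for all $X$, the same lemma shows that
$A^n\sqsubseteq\varrho\seq F$ implies $A^{n+1}\sqsubseteq\varrho\seq t=\varrho\seq F$.

Thus (a) implies (b). Each strict increase adds a node other than $\Omega$, so (b)
implies~(c). If (c) holds, $\omega\tau^n$ is a unifier.
\end{proof}

We now define the model. Let $D_\iota=\{0,1,2\}$ for every base type, and let
$D_{\alpha\to\beta}$ be the set of all functions from $D_\alpha$ to $D_\beta$. Then
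$|D_\alpha|=N(\alpha)$. For $\alpha=\beta_1\to\cdots\to\beta_n\to\iota$, define an element
${\uparrow_\alpha}\in D_\alpha$ and a function ${\downarrow}:D_\alpha\to\{0,1,2\}$ by
recursion on the type:
\[
  {\uparrow_\alpha}\,d_1\ldots d_n=\max(1,{\downarrow}d_1,\dots,{\downarrow}d_n),
  \qquad
  {\downarrow}d=d\,{\uparrow_{\beta_1}}\ldots{\uparrow_{\beta_n}} .
\]
Interpret $\Omega_\iota$ by $0$, and the markers by the function $\mu$ with $\mu(0)=0$ and
$\mu(1)=\mu(2)=2$. Interpret every other constant, free variable, and loose bound variable
by $\uparrow$. The resulting denotation $\sem w$ is invariant under
$\alpha\beta\eta$-conversion. Let $\op{val}(w)={\downarrow}\sem w$.

\begin{lem}\label{lem:val}
We have $\op{val}(w)=0$ if and only if $w^+=\Omega$, and $\op{val}(w)=2$ if and only if
$w^-\neq w^+$.
\end{lem}

\begin{proof}
We use induction on the normal form $w=\lambda\seq x.\,a\,w_1\ldots w_n$. By the definition
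of $\downarrow$, $\op{val}(w)$ is the denotation of the body, with $\seq x$ interpreted by
$\uparrow$.

If $a=\Omega$, the value is $0$, and $w^-=w^+=\Omega$.

If $a$ is a marker, then $w^-=\Omega$ and $w^+=\lambda\seq x.\,w_1^+$. The value is
$\mu(\op{val}(w_1))$. By the induction hypothesis, this is $0$ if $w^+=\Omega$ and $2$
otherwise.

In the remaining case, the value is $\max(1,\op{val}(w_1),\dots,\op{val}(w_n))$. It is not
$0$, and $w^+\neq\Omega$. It is $2$ exactly when $w_j^-\neq w_j^+$ for some $j$, that is,
when $w^-\ne w^+$.
\end{proof}

\begin{lem}\label{lem:orbit}
Let $\seq s$ and $W^0$ be tuples of terms with the types of $\seq F$, and let
$W^{n+1}=\{\seq F\mapsto W^n\}\seq s$. If $(W^n)^-=(W^n)^+$ holds for some $n$, then it
holds for some $n<N$.
\end{lem}

\begin{proof}
The denotation $\sem{W^{n+1}}$ is the value of $\seq s$ when $\seq F$ is interpreted by
$\sem{W^n}$. So the denotations form an orbit of a function on
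$D_{\alpha_1}\times\cdots\times D_{\alpha_m}$. This set has $N$ elements, and thus every
element of the orbit is reached at some $n<N$. By Lemma~\ref{lem:val}, the equation
$(W^n)^-=(W^n)^+$ depends only on $\sem{W^n}$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
(1) Assume that $E$ is unifiable; the converse is trivial. Let $\seq s$ be $\seq t$ with the
undefined variables replaced by $\Omega$, and let
\[
  W^0_i=\lambda\seq x.\,\cst{mk}\,(A^1_i\,\seq x).
\]
Then $(W^0)^-=A^0$ and $(W^0)^+=A^1$. Define $W^n$ as in Lemma~\ref{lem:orbit}. Since
$\seq s$ has no markers and $A^{n+1}=\{\seq F\mapsto A^n\}\seq s$, induction gives
\[
  (W^n)^-=A^n\qquad\text{and}\qquad(W^n)^+=A^{n+1}.
\]
These tuples are equal for some $n$ by Lemma~\ref{lem:chain}, and hence for some $n<N$ by
Lemma~\ref{lem:orbit}. It follows that $A^N=A^{N+1}$.

(2) On the variables of $E$, the substitution $\omega\sigma_E$ agrees with $\omega\tau^N$.
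By part~(1) and~\eqref{eq:pre}, $\sigma_E$ is a preunifier. If $\varrho$ is a unifier or a
preunifier, then $\omega\varrho$ is a unifier, and so
$A^N\sqsubseteq\omega\varrho\seq F\sqsubseteq\varrho\seq F$. For each subterm $H\,\seq z$
introduced in $\sigma_EF_i$, let $\theta H=\lambda\seq z.\,v$, where $v$ is the base subterm
of $\varrho F_i$ at the same position. Let $\theta$ agree with $\varrho$ elsewhere. Then
$\varrho X=\theta\sigma_EX$ for all nonauxiliary $X$.

(3) Call the given substitution $\sigma$. We have
$\sigma\seq t=\{\seq F\mapsto\seq H\}U^{n+1}=\sigma\seq F$, so $\sigma$ is a unifier. Every
unifier $\varrho$ satisfies $\varrho\tau=\varrho$, and therefore
$\varrho\seq F=\varrho U^n$. It is thus an instance of $\sigma$, by the substitution that
maps $\seq H$ to $\varrho\seq F$ and otherwise agrees with $\varrho$.

For the last claim, apply Lemma~\ref{lem:orbit} with $\seq s=\seq t$ and
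$W^0_i=\lambda\seq x.\,\cst{mk}\,\cst c_i$, where $\cst c_i$ is a fresh constant. Then
$W^n=\{\seq F\mapsto W^0\}U^n$. An outermost occurrence of a defined variable in $U^n$
becomes $\cst{mk}\,\cst c_i$ in $W^n$. So $(W^n)^-=(W^n)^+$ holds exactly when $U^n$ has no
defined variable. If this happens at all, it happens for some $n<N$, and all later
unfoldings are equal to $U^n$.
\end{proof}

Since $N$ does not depend on the right-hand sides, the iteration can be expressed inside
the calculus.

\begin{cor}
For $\alpha=\seq\alpha\to\iota$, let
$Y_\alpha=\lambda f\,z.\,f^{N(\alpha)}\,(\lambda\seq x.\,z)$. If a term
$s:\alpha\to\alpha$ has a fixed point, then $Y_\alpha\,s\,c$ is a fixed point of $s$ for
every term $c:\iota$.
\end{cor}

\begin{proof}
Regard the free variables of $s$ as constants, and apply Theorem~\ref{thm:main}(1) to
$F\unif s\,F$. It shows that $s^{N(\alpha)}\,\Omega_\alpha$ is a fixed point. Now replace
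$\Omega_\iota$ by $c$.
\end{proof}

\begin{rem}\label{rem:model}
The condition of \textsf{Fail} can be tested entirely in the model. With $W^n$ as in the
proof of part~(1), it holds exactly when some component of $W^N$ has the value~$2$. Suppose
that $m$, the sizes of the types of all symbols, and the number of bound variables in scope
at any position are bounded. Then $N$ is bounded, and each subterm denotes a table of
bounded size. Under these restrictions the test takes linear time.
\end{rem}

\section{The Complexity of the Check}\label{sec:complexity}

Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The class $j$-EXPTIME consists of the
problems decidable in time $\exp_j(p(n))$ for some polynomial $p$.

\begin{thm}\label{thm:complexity}
For each $k\geq3$, unifiability of fixpoint problems of order at most $k$ is
$(k-2)$-EXPTIME-complete. Hardness holds for a single constraint $F\unif t$ over one base
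type, with $F$ as its only free variable.
\end{thm}

\subsection*{The Upper Bound}

A \emph{recursion scheme} has one rule $G\,\seq x\to u$ for each nonterminal $G$. Here $u$
is an abstraction-free term of base type, built from $\seq x$, nonterminals, and
first-order function symbols called terminals. Its \emph{value tree} is the limit of
rewriting the start symbol, with $\bot$ where no terminal is ever produced. We use a theorem
of Kobayashi and Ong~\cite[Theorem~4.2]{ko}. For a scheme of order $n$ whose value tree has
no $\bot$, acceptance of this tree by an alternating parity automaton whose transitions use
only disjunctions is decidable in $(n-1)$-EXPTIME. They give base types the order $0$, so
our order $k$ is their order $k-1$.

\begin{lem}
For $k\ge3$, unifiability of fixpoint problems of order at most $k$ is in
$(k-2)$-EXPTIME.
\end{lem}

\begin{proof}
We test condition (b) of Lemma~\ref{lem:chain}. It is unaffected if we replace the undefined
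variables by $\Omega$ and identify all base types. Take a terminal $\cst b_n$ of each
arity~$n$, and define the \emph{skeleton} of a normal term by
\[
  \op{sk}(\lambda\seq x.\,\Omega)=\Omega,\qquad
  \op{sk}(\lambda\seq x.\,a\,u_1\ldots u_n)
   =\cst b_n\,\op{sk}(u_1)\ldots\op{sk}(u_n)\quad(a\neq\Omega).
\]
For each type, define the term
$\xi=\lambda y_1\ldots y_n.\,\cst b_n\,(y_1\,\seq\xi)\ldots(y_n\,\seq\xi)$, where each
$\seq\xi$ consists of the corresponding terms of the argument types. Take a ground term $u$,
replace its loose bound variables and its constants other than $\Omega$ by $\xi$, and apply
the result to $\seq\xi$. By induction on $u$, this yields $\op{sk}(u)$.

Let $t_i'$ be the normal form of $t_i$ after the constants other than $\Omega$ are replaced
by $\xi$. It can be computed directly. Call a head \emph{inert} if it is such a constant, or
if it is bound in the $\lambda$-prefix of an argument of an inert head. Then $t'_i$ results
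from $t_i$ by replacing each inert head of arity $n$ by $\cst b_n$ and dropping the
$\lambda$-prefixes of its arguments. Every remaining bound variable is bound in the prefix
of $t_i'$, of an argument of some $F_j$, or of an argument of another remaining bound
variable. Hence all of them have order less than $k$.

Form rules from the definitions $F_i=t_i'$, the rule $\Omega\to\Omega$, and the start rule
$S\to\cst b_m\,(F_1\,\seq\xi)\ldots(F_m\,\seq\xi)$. Eliminate each inner abstraction
$\lambda\seq y.\,v$, with loose variables $\seq x$, by writing $G\,\seq x$ in its place and
adding the rule $G\,\seq x\,\seq y\to v$. This gives a scheme of polynomial size whose
nonterminals have order at most $k$ in our convention. The new nonterminals only name
subterms. So the value tree is the limit of the trees obtained by unfolding the $F_i$ to
depth $n$, namely
\[
  \cst b_m\,\op{sk}(A^n_1)\ldots\op{sk}(A^n_m),
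\]
with $\Omega$ read as $\bot$. Therefore $E$ is not unifiable if and only if the value tree
has infinitely many nodes labeled by terminals.

Finally, put a new unary terminal $\cst e$ on top of every right-hand side. The value tree
now has no $\bot$. By K\"onig's lemma, applied to the old tree, $E$ is not unifiable exactly
when the new tree has a path with infinitely many terminals other than $\cst e$. A two-state
disjunctive parity automaton guesses such a path.
\end{proof}

\subsection*{The Lower Bound}

Lower bounds for recursion schemes do not carry over directly. A scheme evaluates its
nonterminals only on the arguments that arise from the start symbol. A unifier must be a
finite term, so the recursion must also end when the arguments are bound variables. An
ordinary loop over a Church-encoded counter then unfolds forever. We build counters that
overwrite their unknown initial content and therefore stop on all inputs.

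Fix a base type $\iota$. Let $\mathit{Bool}=\iota\to\iota\to\iota$, with the \emph{bits}
$1=\lambda x\,y.\,x$ and $0=\lambda x\,y.\,y$. For $u,v:\iota$, we write $\ite buv$ for
$b\,u\,v$. The letters $Q$ and $C$ stand for lists of types, and $q$ and $c$ for tuples of
terms of these types. The order of a list is the largest order of its members. An
\emph{operation} is given by a ground term, or by a tuple of ground terms, and can be
applied to arbitrary terms.

\begin{defi}
A \emph{delay line} of length $L\geq1$ on $Q$ consists of a ground tuple $\op{zero}:Q$ and
operations $\op{front}(q):\mathit{Bool}$, $q\cdot0:Q$, and $q\cdot1:Q$. For all tuples of
terms $q$, all bits $b_i$, and all $r<L$, we require
\[
  \op{front}(q\cdot b_1\cdots b_L)=b_1
  \qquad\text{and}\qquad
  \op{front}(\op{zero}\cdot\, b_1\cdots b_r)=0 .
\]
\end{defi}

\begin{defi}
Let $\op{tick}(c,K,z):\iota$ be a finite tree of conditionals whose tests are operations
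applied to $c:C$. Each leaf is $z$ or $K\,c'$, where $c'$ is an operation applied to $c$.
For a tuple of terms $c$, call $c'$ a \emph{successor} of $c$ if the leaf $K\,c'$ remains
after all conditionals whose test equals $0$ or $1$ have been evaluated. We call
$\op{tick}$ a \emph{clock} of length $T$ on $C$ if
\begin{enumerate}
\item there are ground tuples $c_0,\dots,c_{T-1}$ with $\op{tick}(c_i,K,z)=K\,c_{i+1}$ for
$i<T-1$ and $\op{tick}(c_{T-1},K,z)=z$, and
\item no tuple of terms starts an infinite sequence of successors.
\end{enumerate}
\end{defi}

By K\"onig's lemma, the successor sequences starting from $c$ have a maximal length, which
we call the \emph{rank} of $c$. A tuple without successors has rank $0$.

\begin{lem}\label{lem:clock}
A delay line of length $L$ on $Q$ yields a clock of length $2^L(L+1)$ on
$(Q,Q,\mathit{Bool})$.
\end{lem}

\begin{proof}
In a state $(q,u,e)$, the component $q$ holds a binary number, $u$ measures the length of a
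round, and $e$ is the carry. Let $c_0=(\op{zero},\op{zero},1)$, and let
$\op{tick}((q,u,e),K,z)$ be
\[
\begin{array}{l}
\textbf{if }\op{front}(u)\textbf{ then }
  \bigl(\ite{e}{z}{K\,(q,\op{zero},1)}\bigr)\\[2pt]
\textbf{else if }\op{front}(q)\textbf{ then }
  \bigl(\ite{e}{K\,(q\cdot0,\,u\cdot1,\,1)}{K\,(q\cdot1,\,u\cdot1,\,0)}\bigr)\\[2pt]
\textbf{else }
  \bigl(\ite{e}{K\,(q\cdot1,\,u\cdot1,\,0)}{K\,(q\cdot0,\,u\cdot1,\,0)}\bigr).
\end{array}
\]
Call a step through the first line an \emph{end step} and any other step a \emph{bit step}.
From $u=\op{zero}$, exactly $L$ bit steps precede the next end step. These $L+1$ steps form
a \emph{round}. Suppose that a round starts with $e=1$ and $q=q'\cdot b_1\cdots b_L$. Then
it reads $b_1,\dots,b_L$ and appends the binary successor of this number, least significant
bit first. It ends in $z$ if all $b_i$ are $1$, and starts a new round otherwise. The first
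round from $c_0$ reads only zeros. So the run from $c_0$ has $2^L$ rounds, which proves
condition~(1).

Now consider a sequence of successors from an arbitrary tuple. After $L$ consecutive bit
steps, $\op{front}(u)=1$. So an infinite sequence contains an end step, after which
$u=\op{zero}$ and $e=1$. The next round appends $L$ bits to $q$, whichever branches it takes.
From then on every test equals $0$ or $1$, and the run counts upward until it reaches $z$.
This contradiction proves condition~(2).
\end{proof}

Encode the letters of a $\gamma$-element alphabet as the projections of the type
$\Gamma=\iota^\gamma\to\iota$. Given a clock on $C$, a term $q:C\to\Gamma$, and a letter
$b$, define
\[
  q\cdot b=\lambda c\,\seq y.\,\op{tick}(c,\;\lambda c'.\,q\,c'\,\seq y,\;b\,\seq y).
\]
Call $q\,c_i$ the $i$th \emph{cell} of $q$. Then
\begin{equation}\label{eq:shift}
  (q\cdot b)\,c_i=q\,c_{i+1}\quad(i<T-1),\qquad (q\cdot b)\,c_{T-1}=b .
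\end{equation}

\begin{lem}\label{lem:line}
A clock of length $T$ on $C$ yields a delay line of length $T$ on $C\to\mathit{Bool}$.
\end{lem}

\begin{proof}
Take the above operations for $\Gamma=\mathit{Bool}$, with $\op{front}(q)=q\,c_0$ and
$\op{zero}=\lambda c.\,0$. Both laws follow from~\eqref{eq:shift}.
\end{proof}

\begin{lem}
For $k\geq3$, unifiability of a constraint $F\unif t$ over one base type, where $F$ has
order at most $k$ and is the only free variable, is $(k-2)$-EXPTIME-hard.
\end{lem}

\begin{proof}
\emph{The clock.} Let $Q_0$ consist of $\ell$ copies of $\mathit{Bool}$. It carries a delay
line of length $\ell$, with $\op{front}(q)=q_1$, $q\cdot b=(q_2,\dots,q_\ell,b)$, and
$\op{zero}=(0,\dots,0)$. Apply Lemmas~\ref{lem:clock} and~\ref{lem:line} alternately, with
$C_j=(Q_j,Q_j,\mathit{Bool})$ and $Q_{j+1}=C_j\to\mathit{Bool}$. The list $C_j$ has order
$j+2$ and carries a clock of length at least $\exp_{j+1}(\ell)$. We use $C=C_{k-3}$, which
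has order $k-1$ and a clock of length $T\geq\exp_{k-2}(\ell)$.

To keep normal forms small, we name $\op{zero}$ and the three operations of $Q_j$ by defined
variables, for $1\le j\le k-3$. These variables have order at most $j+3\leq k$, and their
definitions mention only variables of the previous level. We write $\op{tick}$ out wherever
it is used. For fixed $k$, all types and definitions have size polynomial in $\ell$.

\emph{The machine.} Fix a deterministic one-tape Turing machine that decides a language in
$(k-2)$-EXPTIME and stays in its final configuration once it halts. Let $\Gamma$ encode the
tape symbols, the pairs of a state and a tape symbol, and a new letter $\op{yes}$. Let
$\delta(x,y,z)$ be $\op{yes}$ if one of its arguments is $\op{yes}$ or contains the
accepting state. Otherwise, let it be the next content of a tape cell holding $y$ between
cells holding $x$ and $z$. The function $\delta$ is expressed by a nested case distinction
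of constant size.

Let $w_1\ldots w_n$ be an initial configuration, and let $R$ be the time bound for it.
Choose $\ell$ polynomial in $n$ so that $T\geq2R+n+4$. Add the constraints
\begin{gather*}
  I_0\unif\lambda c.\,\op{blank},\qquad I_j\unif I_{j-1}\cdot w_j\quad(1\leq j\leq n),\\
  F'\unif\lambda c.\,(F\,c)\cdot\op{blank},\qquad
  F''\unif\lambda c.\,(F'\,c)\cdot\op{blank},\\
  F\unif\lambda c\,p\,\seq y.\,
   \op{tick}\bigl(c,\;\lambda c'.\,\delta(F\,c'\,p,\,F'\,c'\,p,\,F''\,c'\,p)\,\seq y,\;
   I_n\,p\,\seq y\bigr),
\end{gather*}
where $I_j:C\to\Gamma$ and $F,F',F'':C\to C\to\Gamma$. These variables have order $k$, and
the normal forms have polynomial size.

\emph{The system has exactly one solution.} Substituting the definitions of all other
variables leaves one constraint
\[
  F\unif\lambda c\,p\,\seq y.\,
  \op{tick}\bigl(c,\;\lambda c'.\,\op{step}\,(F\,c')\,p\,\seq y,\;
  \op{init}\,p\,\seq y\bigr),
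\]
where $\op{step}$ and $\op{init}$ are ground. Let $U^r$ be its unfoldings. We claim that
$F$ does not occur in $U^r\,c$ if it does not occur in $c$ and $r$ exceeds the rank of $c$.
Indeed, after the conditionals are evaluated, $U^r\,c$ uses $U^{r-1}$ only in terms
$U^{r-1}\,c'$, where $c'$ is a successor of $c$. So the claim follows by induction on the
rank. Taking a tuple of bound variables for $c$ shows that some $U^r$ is ground. By
Theorem~\ref{thm:main}(3), it is the only solution.

\emph{The solution simulates the machine.} It satisfies $F\,c_{T-1}=\op{init}$ and
$F\,c_i=\op{step}\,(F\,c_{i+1})$, and hence $F\,c_0=\op{step}^{T-1}\op{init}$.
By~\eqref{eq:shift}, $\op{init}$ holds $w_1\ldots w_n$ in its last $n$ cells and is blank
elsewhere. Moreover, $\op{step}$ computes cell $i$ by applying $\delta$ to the cells $i$,
$i+1$, and $i+2$, where cells beyond $T-1$ count as blank. So each step performs a move of
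the machine and shifts the tape one cell to the left. Because of the shift, the head never
passes the right end, and cells lost at the left end have no influence on the others. The
head stays within the $T$ cells for the first $R$ steps.

If the machine rejects, $\op{yes}$ never appears. If it accepts, $\op{yes}$ appears within
$R+1$ steps, persists, and spreads to the left by two cells per step. By the choice of $T$,
the letter $F\,c_0\,c_0$ is $\op{yes}$ if and only if the machine accepts. Add the
constraint
\[
  X\unif F\,c_0\,c_0\,v_1\ldots v_\gamma ,
\]
where $v_i$ is $\cst a$ for the letter $\op{yes}$ and $\cst f\,X$ for all other letters. It
reduces to $X\unif\cst a$ if the machine accepts, and to $X\unif\cst f\,X$ otherwise. So the
whole system is unifiable exactly when the machine accepts.

\emph{A single constraint.} Write the system as $F_1\unif t_1,\dots,F_m\unif t_m$, and let
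\[
  \op{pack}(\seq u)=\lambda s\,\seq x_1\ldots\seq x_m.\;
    s\,(u_1\,\seq x_1)\ldots(u_m\,\seq x_m),
\]
where $s:\iota^m\to\iota$ and $\seq x_i$ is a full list of arguments for $F_i$. Let
$\op{unpack}_i(G)$ be $\lambda\seq x_i.\,G\,\pi_i\ldots\seq x_i\ldots$, where $\pi_i$ is
the $i$th projection and all other arguments have the form $\lambda\seq w.\,\cst a$. Then
$\op{unpack}(\op{pack}(\seq u))=\seq u$. Hence $\op{pack}$ maps solutions of the system to
solutions of
\[
  G\unif\op{pack}(\{\seq F\mapsto\op{unpack}(G)\}\seq t),
\]
and $\op{unpack}$ maps solutions of this constraint to solutions of the system. The variable
$G$ has order $k$. The constraint has polynomial size, because $\op{unpack}_i$ only passes
each argument on once.
\end{proof}

This completes the proof of Theorem~\ref{thm:complexity}. The clocks also show that a
tower of exponentials in the bound $N$ cannot be avoided. The constraint
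$F\unif\lambda c.\,\op{tick}(c,\lambda c'.\,\cst f\,(F\,c'),\cst a)$ is unifiable by the
rank argument above, and $A^n\,c_0=\cst f^n\,\Omega$ for $n<T$. Its approximations therefore
grow for at least $\exp_{k-2}(\ell)$ steps, although for fixed $k$ the type of $F$ has size
linear in $\ell$.

\section{A New Finitary Fragment}\label{sec:finitary}

For full unification, the flex-flex pairs left by $\sigma_E$ must be solved as well. Up to
order two, this requires only finitely many unifiers. The idea is to guess which arguments
each variable uses, as VBN's elimination and projection bindings do. After this guess, the
first-order occurs check becomes valid.

\begin{thm}\label{thm:second}
Every fixpoint problem of order at most two has a computable finite CSU. It has at most
$\prod_X(2^{n_X}+n_X)$ elements, where $X$ ranges over the free variables of the problem and
$n_X$ is the arity of $X$.
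\end{thm}

\begin{proof}
Call a term $\lambda\seq x.\,u$ of order at most two \emph{strict} if each $x_i$ occurs in
$u$ and $u$ is none of the $x_i$. Suppose that $\varrho$ maps the free variables of a
base-type term $t$, all of order at most two, to strict terms. Their arguments have base
type, so normalization merely inserts each argument at one or more positions below the
root. Induction on $t$ gives three facts:
\begin{enumerate}
\item[(i)] if $v$ is a proper base subterm of $t$, then $\varrho v$ is a proper base subterm
of $\varrho t$;
\item[(ii)] every loose bound variable of $t$ occurs in $\varrho t$;
\item[(iii)] if $\varrho t$ is a bound variable, then $t$ is that variable.
\end{enumerate}

A \emph{guess} $\kappa$ maps each free variable $X$ of $E$ either to a projection
$\lambda\seq x.\,x_i$ or to $\lambda\seq x.\,X'\,\seq y$, where $X'$ is fresh and $\seq y$ is
a subsequence of $\seq x$. The stated product bounds the number of guesses. Each constraint
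of $\kappa E$ has one of the forms
\[
  \lambda\seq x.\,x_i\unif\lambda\seq x.\,t
  \qquad\text{and}\qquad
  \lambda\seq x.\,F'\,\seq y\unif\lambda\seq x.\,t ,
\]
and the heads $F'$ are distinct. Process these constraints one at a time. If the two sides
are equal, delete the constraint. If it has the second form, $F'$ does not occur in $t$, and
the loose variables of $t$ are among $\seq y$, delete it and apply
$\{F'\mapsto\lambda\seq y.\,t\}$ to the others. This does not change their left-hand sides.
In all other cases, discard the guess. If no constraint remains, the composition
$\sigma_\kappa$ of $\kappa$ and the applied bindings is a unifier of $E$.

We show that the $\sigma_\kappa$ form a CSU. Outside the fresh variables, every unifier of
$E$ agrees with $\varrho\kappa$ for some guess $\kappa$ and some unifier $\varrho$ of
$\kappa E$ that maps the variables $X'$ to strict terms. Each applied binding $\beta$
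satisfies $\varrho\beta=\varrho$. So $\varrho$ continues to unify the remaining constraints,
and $\varrho\kappa=\varrho\sigma_\kappa$ unless the guess is discarded.

It is not discarded. In a constraint of the first form, the sides are equal by~(iii). In a
constraint of the second form, the loose variables of $t$ are among $\seq y$ by~(ii).
Suppose that $t$ has a subterm $F'\,\seq u$. The term $\varrho(F'\,\seq u)$ has at least as
many nodes as $\varrho(F'\,\seq y)=\varrho t$, so (i) forces $t=F'\,\seq u$. Because
$\varrho F'$ uses all its arguments, $\varrho u_j=y_j$ for all $j$. By~(iii), $u_j=y_j$, and
the two sides are equal.
\end{proof}

\begin{exa}
For $X\unif G\,X$ with $X:\iota$, the guess $G\mapsto\lambda x.\,G'\,x$ is discarded. The
other two guesses yield, up to renaming, the CSU consisting of $\{G\mapsto\lambda x.\,x\}$
and $\{G\mapsto\lambda x.\,H,\;X\mapsto H\}$.
\end{exa}

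\begin{exa}\label{exa:third}
The theorem fails at order three. Let $F:\iota\to\iota$ and
$G:(\iota\to\iota)\to\iota\to\iota$. The constraint
$F\unif\lambda x.\,F\,(G\,(\lambda y.\,y)\,x)$ has the unifiers
$\varrho_n=\{F\mapsto\lambda x.\,x,\;G\mapsto\lambda g\,x.\,g^n\,x\}$. Suppose that
$\varrho_n$ is an instance of a unifier $\sigma$. Then $\sigma F$ uses its argument, which
implies $(\sigma G)\,(\lambda y.\,y)\,x=x$. So $\sigma G$ has the form
$\lambda g\,x.\,g^j\,x$, and necessarily $j=n$. Every CSU is therefore infinite.
\end{exa}

\section{An Undecidable Extension}\label{sec:undecidable}

The defined variables must be distinct, since $\{X\unif s,\,X\unif t\}$ expresses an
arbitrary constraint. Lemma~\ref{lem:pattern} also requires their arguments to be distinct.
VBN's solid fragment allows repeated arguments but forbids sharing variables between the two
sides. We show that repeated arguments cannot be combined with an arbitrary right-hand side.

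\begin{thm}\label{thm:undecidable}
Unifiability of a constraint $\lambda\seq x.\,G\,\seq y\unif t$ is undecidable if $\seq y$
is a list of variables from $\seq x$ that may contain repetitions. This holds even if $G$
has order four and is the only free variable.
\end{thm}

\begin{proof}
A \emph{queue automaton} has states $1,\dots,n$, starts in state $1$ with a nonempty word
$v$ in its queue, and has finitely many transitions. A transition $e$ has a source and a
target state, removes a letter $r(e)$ from the front of the queue, and appends a word
$h(e)$. It is undecidable whether the queue can become empty: the automaton can simulate a
Turing machine by rotating the tape through the queue, and drain the queue when the machine
halts (cf.~\cite{minsky}).

Extend $r$ and $h$ to sequences $w$ of transitions. Call $w$ \emph{consistent} if its first
transition starts in state $1$ and each later one starts where the previous one ends. A run
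that empties the queue gives a consistent $w$ with $r(w)=v\,h(w)$.

Conversely, the queue can be emptied if $v\,h(w)$ is a prefix of $r(w)$ for some
consistent~$w$. To see this, take the shortest prefix $w'$ of $w$ with
$|v\,h(w')|\leq|w'|$. For each shorter prefix $w''$, the word $v\,h(w'')$ is a prefix of
$r(w)$ that is longer than $w''$. So after $w''$ the queue is nonempty and begins with the
letter that the next transition removes. Thus $w'$ is a run, and it ends with the empty
queue.

\emph{The encoding.} Let $B=\iota^n\to\iota$. Take bound variables $z_s:B\to B$ for the
letters and $g_e:B\to B$ for the transitions. For a word $u=s_1\ldots s_j$, let
$z_u=\lambda y.\,z_{s_1}\,(\cdots(z_{s_j}\,y))$, and define $g_w$ in the same way. Let $X$
have type $\iota$, and let $\seq u_q$ be the $n$-tuple with $\cst a$ at position $q$ and $X$
elsewhere. For a transition $e$ from $q$ to $q'$, let
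$d_e=\lambda y\,\seq x.\,\cst f\,x_q\,(y\,\seq u_{q'})$. Let $F$ take one argument of type
$B\to B$ for each transition and return $B$. Consider
\begin{align}
  \lambda\seq z.\,F\,(z_{r(e)})_e &\unif \lambda\seq z.\,z_v\,(F\,(z_{h(e)})_e),
  \label{eq:queue}\\
  X &\unif F\,(d_e)_e\;\seq u_1 .\label{eq:state}
\end{align}
Write $[w]=\lambda\seq g.\,g_w\,\Omega_B$. Then
\begin{equation}\label{eq:list}
  [w]\,(d_e)_e\;\seq u_1=\cst f\,p_1\,(\cst f\,p_2\,(\cdots(\cst f\,p_{|w|}\,\Omega))),
\end{equation}
where $p_i$ is $\cst a$ if the $i$th transition starts in the state required for
consistency, and $X$ otherwise. If $w$ is consistent and $r(w)=v\,h(w)$, we obtain a unifier
by mapping $F$ to $[w]$ and $X$ to the term~\eqref{eq:list}.

Conversely, let $\varrho$ be a unifier. Since $[\varepsilon]\sqsubseteq\varrho F$ and
$\varrho F$ is finite, there is a longest $w$ with $[w]\sqsubseteq\varrho F$. By
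Lemma~\ref{lem:mono} and~\eqref{eq:state}, the term~\eqref{eq:list} with $\varrho X$
substituted for $X$ lies below $\varrho X$. If some $p_i$ were $X$, it would have more nodes
other than $\Omega$ than $\varrho X$ has. So $w$ is consistent.

Let $P$ be the common instance of the two sides of~\eqref{eq:queue} under $\varrho$. By
Lemma~\ref{lem:mono}, $\lambda\seq z.\,z_u\,\Omega_B\sqsubseteq P$ holds both for $u=r(w)$
and for $u=v\,h(w)$. For $u=s_1\ldots s_j$, the normal form of $z_u\,\Omega_B$ is
\[
  \lambda\seq x_0.\,z_{s_1}\,
   (\lambda\seq x_1.\cdots z_{s_j}\,(\lambda\seq x_j.\,\Omega)\,\seq x_{j-1}\cdots)\,
   \seq x_0 .
\]
So both words are read along the path of first arguments in $P$, and one is a prefix of the
other. The body of $P$ results from that of $\varrho F$ just by renaming each $g_e$ to
$z_{r(e)}$. Hence there is a $w'$ with $[w']\sqsubseteq\varrho F$ and $r(w')=v\,h(w)$. By
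the choice of $w$, we have $|v\,h(w)|\leq|w|$. Therefore $v\,h(w)$ is a prefix of $r(w)$,
and the queue can be emptied.

\emph{A single constraint.} Let $G$ take an argument of type $\mathit{Bool}$ followed by the
arguments of $F$. It has order four. Let $R_1$ and $R_2$ be the right-hand sides
of~\eqref{eq:queue} and~\eqref{eq:state}, with $F$ replaced by $G\,1$ and $X$ replaced by
$G\,0\,(\lambda y.\,y)\ldots(\lambda y.\,y)\,\cst a\ldots\cst a$. Consider
\[
  \lambda b\,\seq z\,\seq x.\;G\,b\,(z_{r(e)})_e\,\seq x
  \;\unif\;
  \lambda b\,\seq z\,\seq x.\;b\,(R_1\,\seq z\,\seq x)\,R_2 .
\]
From a solution of this constraint we recover~\eqref{eq:queue} by setting $b=1$. We
recover~\eqref{eq:state} by setting $b=0$, each $z_s=\lambda y.\,y$, and each $x_q=\cst a$.
Conversely, a unifier $\varrho$ of~\eqref{eq:queue} and~\eqref{eq:state} yields the solution
$G\mapsto\lambda b\,\seq g\,\seq x.\,b\,((\varrho F)\,\seq g\,\seq x)\,(\varrho X)$.
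\end{proof}

\section{Discussion and Related Work}

Our results draw on three bodies of earlier work.

The first concerns occurs checks. Huet~\cite{huet} introduced the rigid path criterion, on
which VBN's oracle~\cite{vbn} is based. Reed~\cite{reed} and Abel and Pientka~\cite{abel}
use related criteria for dependent types and postpone the constraints that these do not
settle. Libal~\cite{libal} refines Huet's procedure so that it terminates on certain cyclic
second-order problems. We know of no earlier exact test for $F\unif t$ at all orders, nor of
an analysis of its complexity.

The second concerns decidable fragments. Patterns~\cite{miller},
functions-as-constructors~\cite{fcu}, and solid terms~\cite{vbn} restrict the arguments of
every free variable. So do deterministic higher-order patterns, for which Niederhauser and
Middeldorp~\cite{dhp} recently gave a complete unification procedure.
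Prehofer~\cite{prehofer} unifies a linear pattern with an arbitrary term, provided that this
term is second-order and shares no variables with the pattern. Dowek~\cite{dowek} treats
second-order problems in which each function variable occurs once. Fixpoint problems have
simpler left-hand sides than these fragments, but their right-hand sides are unrestricted.
The proof of Theorem~\ref{thm:undecidable} compares a list with a shifted copy of itself, a
device that goes back to Goldfarb~\cite{goldfarb} and is also used by Levy and
Veanes~\cite{levy}.

The third concerns typed recursion. Bercovici~\cite{bercovici} decided unsolvability in the
$\lambda Y$-calculus, and Statman~\cite{statman} decided whether a $\lambda Y$-term has a
finite B\"ohm tree. Once Lemma~\ref{lem:chain} is observed, decidability alone can also be
derived from Statman's theorem. Replacing $Y$ by an iterate whose length depends on the type
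is a known technique for terms that have a normal form~\cite{statman,plotkin}. Our limits
may contain $\Omega$, and the markers serve to extend the technique to this case. The maps
$\uparrow$ and $\downarrow$ follow normalization by evaluation~\cite{berger}. The upper bound
of Theorem~\ref{thm:complexity} rests on the work of Kobayashi and Ong~\cite{ko}. Its lower
bound uses higher types to count, as Jones~\cite{jones} does. The additional ingredient is a
counter that also stops on arguments that encode no number.

\section{Conclusion}

We showed that the occurs check has an exact counterpart in the simply typed
$\lambda$-calculus. Fixpoint problems of every order have decidable unifiability and, when
unifiable, a most general preunifier. The decision problem is $(k-2)$-EXPTIME-complete at
order $k\geq3$, and finite CSUs are computable up to order two.

Two tasks remain. We have not implemented the check. A practical version would presumably
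evaluate the finite model lazily, in the manner of higher-order model checkers. Moreover,
above order two we do not in general solve the flex-flex pairs left by the preunifier.
Example~\ref{exa:third} shows that their CSUs can be infinite, and we have not determined
whether one can decide when a finite CSU exists.

\begin{thebibliography}{99}

\bibitem{abel}
A.~Abel and B.~Pientka.
Higher-order dynamic pattern unification for dependent types and records.
In \emph{TLCA 2011}, LNCS 6690, pages 10--26. Springer, 2011.

\bibitem{bercovici}
I.~Bercovici.
Unsolvable terms in typed lambda calculus with fix-point operators.
In \emph{Logics of Programs}, LNCS 193. Springer, 1985.

\bibitem{berger}
U.~Berger and H.~Schwichtenberg.
An inverse of the evaluation functional for typed $\lambda$-calculus.
In \emph{LICS 1991}, pages 203--211. IEEE, 1991.

\bibitem{dowek}
G.~Dowek.
A unification algorithm for second-order linear terms.
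arXiv:2309.02024.

\bibitem{goldfarb}
W.~D. Goldfarb.
The undecidability of the second-order unification problem.
\emph{Theoretical Computer Science}, 13:225--230, 1981.

\bibitem{huet}
G.~Huet.
A unification algorithm for typed $\lambda$-calculus.
\emph{Theoretical Computer Science}, 1(1):27--57, 1975.

\bibitem{jones}
N.~D. Jones.
The expressive power of higher-order types or, life without CONS.
\emph{Journal of Functional Programming}, 11(1):55--94, 2001.

\bibitem{ko}
N.~Kobayashi and C.-H.~L. Ong.
Complexity of model checking recursion schemes for fragments of the modal mu-calculus.
\emph{Logical Methods in Computer Science}, 7(4), 2011.

\bibitem{levy}
J.~Levy and M.~Veanes.
On the undecidability of second-order unification.
\emph{Information and Computation}, 159:125--150, 2000.

\bibitem{libal}
T.~Libal.
Regular patterns in second-order unification.
In \emph{CADE-25}, LNCS 9195. Springer, 2015.

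\bibitem{fcu}
T.~Libal and D.~Miller.
Functions-as-constructors higher-order unification.
In \emph{FSCD 2016}, LIPIcs 52, 2016.

\bibitem{miller}
D.~Miller.
A logic programming language with lambda-abstraction, function variables, and simple
unification.
\emph{Journal of Logic and Computation}, 1(4):497--536, 1991.

\bibitem{minsky}
M.~L. Minsky.
Recursive unsolvability of Post's problem of ``tag'' and other topics in theory of Turing
machines.
\emph{Annals of Mathematics}, 74(3):437--455, 1961.

\bibitem{dhp}
J.~Niederhauser and A.~Middeldorp.
Unification of deterministic higher-order patterns.
arXiv:2601.14211, 2026.

\bibitem{plotkin}
G.~Plotkin.
Recursion does not always help.
Preprint, 2022.

\bibitem{prehofer}
C.~Prehofer.
Decidable higher-order unification problems.
In \emph{CADE-12}, LNCS 814, pages 635--649. Springer, 1994.

\bibitem{reed}
J.~Reed.
Higher-order constraint simplification in dependent type theory.
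In \emph{LFMTP 2009}, pages 49--56. ACM, 2009.

\bibitem{robinson}
J.~A. Robinson.
A machine-oriented logic based on the resolution principle.
\emph{Journal of the ACM}, 12(1):23--41, 1965.

\bibitem{statman}
R.~Statman.
On the lambda $Y$ calculus.
In \emph{LICS 2002}, pages 159--166. IEEE, 2002.

\bibitem{vbn}
P.~Vukmirovi\'c, A.~Bentkamp, and V.~Nummelin.
Efficient full higher-order unification.
\emph{Logical Methods in Computer Science}, 17(4):18:1--18:31, 2021.

\end{thebibliography}

\end{document}
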